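# Average case hardness of Gaussian sparse regression from worst-case lattice problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lasso needs about $2d\log N$ Gaussian measurements to find the support of a $d$-sparse signal of length $N$, however weak the noise is. When the noise is polynomially small, exhaustive search finds a binary signal from $d$ measurements. We prove that a gap of this kind affects every efficient algorithm, assuming only that lattice problems are hard in the worst case for quantum computers. For $d=N^\gamma$ with $\gamma<1/2$, up to $(2-\epsilon)d\log(N/d)/\log d$ measurements are computationally indistinguishable from noise that is independent of the sensing matrix. Hence no polynomial-time decoder works from $O(d)$ Gaussian measurements. This remains true without noise if the matrix is stored with finite precision. The same result gives, with the sharp constant, the smallest entry of a sparse signal that can be located efficiently, and the first variable selected by Lasso attains it. For fixed $d$ and $M=\alpha\log N$ measurements, a reduction from planted $d$-SUM gives the asymptotically tight running time exponent $d/2$ when $\alpha=o(d/\log d)$.

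## 1 Introduction

Sparse estimation promises a sample size governed by the number of relevant variables. Take the linear model

$$\mathbf y=\mathbf A\mathbf x^0+\sigma\mathbf g, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ and $\mathbf g\in\mathbb R^M$ have independent standard Gaussian entries and $\mathbf x^0$ has $d$ nonzero entries. Lasso minimizes $\frac12\|\mathbf A\mathbf x-\mathbf y\|^2+M\lambda\|\mathbf x\|_1$. It recovers the support only if

$$M\ge (2-o(1))\,(d+\sigma^2/\lambda^2)\log N. \tag{2}$$

Wainwright (2009) proved this for diverging $d$. Okajima, Meng, Takahashi and Kabashima (2023) obtained it for fixed $d$ and general noise by the replica method.

The right side of (2) does not vanish with the noise. For $d=3$ and $\sigma=0$, Okajima et al. find the threshold $6\log N$, although four measurements determine the signal. Is this excess a defect of Lasso, or is it the price of efficient computation?

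The usual evidence for the second answer concerns restricted classes of algorithms, and it needs care at low noise. If $\sigma$ is exponentially small, lattice basis reduction recovers a binary signal from one measurement in polynomial time (Gamarnik, Kızıldağ and Zadik, 2021). A lower bound for all efficient algorithms must therefore depend on the precision of the data. We prove such a bound.

### 1.1 Contributions

The relevant sample size is

$$M_*:=\frac{2\log\binom Nd}{\log(d\log N)}. \tag{3}$$

For $d=N^\gamma$ this is $(2+o(1))\,d\log(N/d)/\log d$.

- For $d\le N^{1/2-c}$ and $M\le(1-\epsilon)M_*$, any test that detects dependence between $\mathbf y$ and $\mathbf A$ solves the learning with errors (LWE) problem (Section 2.1, Theorem 1).
- At every diverging sparsity, the same holds for any algorithm that recovers the support. A variant covers noiseless measurements with a finite-precision matrix (Section 2.1, Theorem 2).
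- Worst-case hardness of lattice problems therefore implies an unbounded gap between the statistical and computational sample complexities of (1) (Section 2.2, Corollary 1).
- Under the same assumption, we find the exact threshold for locating the largest entry of a sparse, identifiable signal in polynomial time (Section 2.3, Theorem 3).
- For fixed $d$ and $M=\alpha\log N$, we reduce planted $d$-SUM to (1) with an explicit loss in the running time exponent (Section 2.4, Theorem 4).

The reductions are unconditional, and their hardness consequences depend on the stated assumptions. For recovery of the whole support, our bound falls short of (2) by a factor of order $\log(d\log N)$. We do not close this gap.

### 1.2 Related Work

**Restricted algorithms.** Gamarnik and Zadik (2022) identified the conjectured hard region of (1) and proved an overlap gap property. Bandeira et al. (2022) and Arpino and Venkataramanan (2023) proved low-degree lower bounds for detection. These results reach the scale $d\log N$, but they do not apply to general algorithms.

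**Reductions.** Hardness is known for worst-case matrices (Har-Peled, Indyk and Mahabadi, 2018; Gupte and Vaikuntanathan, 2021; Lin, Mirrokni and Woodruff, 2026). It is also known for correlated Gaussian matrices, under average-case conjectures (Kelner et al., 2024; Buhai, Ding and Tiegel, 2024).

The closest work is Gupte, Vafa and Vaikuntanathan (2024), who reduce lattice problems to sparse regression with ill-conditioned designs. For essentially isotropic designs, they prove hardness of finding a good fit in the *unidentifiable* regime, where many solutions exist. Vafa and Vaikuntanathan (2025) treat related Gaussian problems with no planted solution. In our setting the matrix is i.i.d. standard Gaussian, the support is uniform, and the signal is identifiable. We know of no earlier hardness result for this setting from a worst-case assumption.

**Techniques.** Replacing a random matrix by a lossy LWE matrix is due to Goldwasser et al. (2010). Micciancio and Peikert (2013) used this idea with a bounded number of samples. Lifting uniform residues to Gaussians appears in Gupte, Vafa and Vaikuntanathan (2022), who proved hardness of a sparse version of continuous LWE (Bruna et al., 2021). Song, Zadik and Bruna (2021) found a similar contrast between polynomially and exponentially small noise for periodic neurons.

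In those problems only a periodic function of each measurement is observed. In (1) the integer part is observed too, and our main step is to show that it can be hidden along with the residue. That step is a subset sum hashing lemma in the spirit of Impagliazzo and Naor (1996). Its proof conditions on the active columns, as do the calculations of Reeves, Xu and Zadik (2019) and Okajima et al. (2023).

### 1.3 Preliminaries

Unless stated otherwise, $\mathbf x^0=\mathbf 1_S$ for a uniform $d$-subset $S\subset\{1,\dots,N\}$. Let $\mathbb P$ be the law of $(\mathbf A,\mathbf y)$ under (1). Let $\mathbb Q$ be the law under which $\mathbf y\sim\mathcal N(0,(d+\sigma^2)\mathbf I)$ is independent of $\mathbf A$. The *advantage* of a test is the absolute difference of its acceptance probabilities under two laws.

We write $H=\log\binom Nd$ and $L=N/d$. The density of $\mathcal N(0,v\mathbf I)$ is $\phi_v$, and $\phi=\phi_1$. Limits are taken as $N\to\infty$, and "w.p.a.1" means with probability approaching one. Two laws are *close* if their total variation distance is $o(1)$. This holds whenever their Hellinger affinity tends to one. Parameters are efficiently computable from $N$, and algorithms access real numbers through their binary digits.

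The following lemma shows that our hard instances are statistically easy.

**Lemma 1 (Identifiability).** *Suppose $\mathbf x^0$ lies in a known finite set $\mathcal X$ whose elements are at mutual distance at least one. If $|\mathcal X|(2\sigma\log N)^M\to0$, then least squares over $\mathcal X$ returns $\mathbf x^0$ w.p.a.1.*

In particular, $M=d\ge2$ suffices when $|\mathcal X|\le N^{d+1}$ and $\sigma\le N^{-2}$.

Let $\chi$ be the law on $\mathbb Z$ with $\chi(k)\propto e^{-k^2/2n}$. The problem $\mathrm{LWE}(n,q,M)$ is to distinguish $(\mathbf B,\mathbf B\mathbf c+\mathbf e \bmod q)$ from a uniform pair. Here $\mathbf B$ is uniform in $\mathbb Z_q^{M\times n}$, and $\mathbf c,\mathbf e$ have i.i.d. entries with law $\chi$. GapSVP is the problem of approximating the length of a shortest nonzero lattice vector.

**Lemma 2 (Regev, 2009; Peikert, Regev and Stephens-Davidowitz, 2017).** *Let $q\in[3\sqrt n,2^n]$ be a power of two and let $M\le\mathrm{poly}(n)$. Suppose a polynomial-time algorithm has advantage $1/\mathrm{poly}(n)$ for $\mathrm{LWE}(n,q,M)$. Then a polynomial-time quantum algorithm solves GapSVP within a factor $\tilde O(q\sqrt n)$ on every $n$-dimensional lattice.*

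This form includes the standard passages to discrete errors (Peikert, 2010) and to short secrets (Applebaum et al., 2009).

## 2 Hardness analysis

### 2.1 Outline of the reduction

The residues of a Gaussian matrix modulo $\Delta\approx(\log N)^{-1/2}$ are almost uniform. We replace them by LWE samples, a change that no efficient algorithm notices. Each column, extended by its LWE secret, then lies very near a point of one fixed lattice $\Lambda$.

The noise $\sigma\mathbf g$ covers the distance to the lattice. The observation therefore reveals at most a sum of $d$ points of $\Lambda$. This sum carries about $\frac M2\log(d\log N)$ nats, however small $\sigma$ is. For $M<M_*$ that is less than the entropy $H$ of the support.

We use the following conditions on the parameters.

**Assumption 1.**

- **A (Sample size).** $d\to\infty$, $d\le N/2$, and $M\le(1-\epsilon)M_*$ for a constant $\epsilon>0$.
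- **B (Dimension).** $n\ge\log N$ and $n\log(nd)=o(H)$.
- **C (Modulus).** $0<\sigma\le1$, and $q\ge N^3/\sigma$ is a power of two.

Conditions A and B imply $M,n\le N$ for large $N$.

**Theorem 1 (The measurements are pseudorandom).** *Let Assumption 1 hold, and let $d\le N^{1/2-c}$ for a constant $c>0$. Suppose a test with running time $T$ has advantage $\delta$ between $\mathbb P$ and $\mathbb Q$. Then $\mathrm{LWE}(n,q,M)$ can be solved in time $\mathrm{poly}(T,N,\log q)$ with advantage at least $(\delta-o(1))/(4N)$.*

**Theorem 2 (Support recovery at any sparsity).** *Suppose an algorithm with running time $T$ outputs $S$ with probability $\delta$ in one of the following settings.*

*(a) Assumption 1 holds, and the input is $(\mathbf A,\mathbf y)\sim\mathbb P$.*

*(b) Assumptions 1.A and 1.B hold, and $\frac M2\log(nd^2\log N)\le(1-\epsilon)H$. The input is the noiseless pair $(\bar{\mathbf A},\bar{\mathbf A}\mathbf 1_S)$, where $\bar{\mathbf A}=2^{-b}\lfloor2^b\mathbf A\rfloor$ for an integer $b\ge4\log_2N$.*

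*Then $\mathrm{LWE}(n,q,M)$ can be solved in time $\mathrm{poly}(T,N,\log q)$ with advantage at least $(\delta-o(1))/N$. In case (b), $q$ is a power of two in $[N^3,2^b]$.*

Both theorems persist if any independent, efficiently samplable noise is added to the observations, because the reduction can add it. In case (b), a wrong support matches all measurements with probability at most $2^{-bM}$. The signal is thus identifiable once $bM\ge2\log_2\binom Nd$.

### 2.2 Necessary condition for efficient support recovery

**Assumption 2 (Worst-case hardness).** For no constant $\kappa$ does a polynomial-time quantum algorithm solve GapSVP within a factor $n^\kappa$.

**Corollary 1.** *Let Assumption 2 hold. Fix $\gamma>0$ and $\epsilon\in(0,1/2)$. Let $N^\gamma\le d\le N/2$ and $N^{-O(1)}\le\sigma\le1$. No polynomial-time algorithm achieves any of the following with advantage or probability bounded away from zero.*

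1. *Distinguishing $\mathbb P$ from $\mathbb Q$, when $M\le(1-\epsilon)M_*$ and $d\le N^{1/2-c}$.*
2. *Finding a unit vector $\hat{\mathbf x}$ with $\langle\hat{\mathbf x},\mathbf x^0\rangle\ge\epsilon\|\mathbf x^0\|$, under the same conditions.*
3. *Recovering $S$, when $M\le(1-\epsilon)M_*$.*
4. *Recovering $S$ from the noiseless pair in Theorem 2(b), when $b=O(\log N)$ and $M\le(\frac12-\epsilon)M_*$.*

For $d=N^\gamma$ with $\gamma<1$, we have $M_*/d\to2(1-\gamma)/\gamma$. Given any constant $r\ge2$, take $\gamma<2/(r+2)$ and $\sigma=N^{-2}$. Then $rd$ measurements do not allow an efficient algorithm even to detect the signal, while $d$ measurements determine it.

Stronger lattice assumptions extend the range in two directions.

*Higher precision.* Suppose GapSVP remains hard within $2^{n^\theta}$ for every $\theta<1$. Then items 1–3 hold for $\sigma\ge2^{-N^\kappa}$ with any $\kappa<\gamma$. To see this, take $n=\lfloor N^{\kappa'}\rfloor$ with $\kappa<\kappa'<\gamma$.

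*Smaller sparsity.* Suppose that, for some $\theta>0$, LWE is hard when the time, modulus and inverse advantage are at most $2^{n^\theta}$. Then items 1–3 hold for $d=\lceil(\log N)^s\rceil$ with $s>\max(2,2/\theta)$, by taking $n=\lfloor\sqrt d\rfloor$. Here $M_*\asymp d\log N/\log\log N$. The sample complexity of Lasso is then optimal among efficient algorithms up to a factor $O(\log\log N)$.

### 2.3 Sharp threshold for partial support recovery

By Theorem 1, an efficient algorithm must treat a sparse background of small entries as Gaussian noise of the same energy. This determines how large an entry has to be before it can be found.

**Theorem 3 (Sharp threshold).** *Fix $\gamma\in(0,1/2)$, $\kappa\ge2$ and $c,\epsilon\in(0,1)$. Let $d=\lfloor N^\gamma\rfloor$, $\sigma=N^{-\kappa}$ and $d\le M\le(1-\epsilon)M_*$. Let $\mathbf x^0=\mathbf 1_S+\tau\mathbf 1_{\{i\}}$, where $i$ is uniform and independent of $S$, and $\tau\ge2$ is known. For a list size $1\le K\le N^{1-c}$, put*

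$$\tau_C=\sqrt{\frac{2d\log(N/K)}{M}}.$$

1. *If $\tau\ge(1+\epsilon)\tau_C$, then w.p.a.1 the $K$ indices with the largest $|\mathbf A_j^{\mathsf T}\mathbf y|$ include $i$.*
2. *If $\tau\le(1-\epsilon)\tau_C$ and Assumption 2 holds, then no polynomial-time algorithm outputs $K$ indices that include $i$ with probability bounded away from zero.*
3. *In both cases, exhaustive search recovers all of $\mathbf x^0$ w.p.a.1.*

For $K=1$, the index in item 1 is the first variable to enter the Lasso path. The threshold reads $M=2(d/\tau^2)\log N$. To leading order, this is (2) with one active entry, noise variance $d$ and $\lambda=\tau$. Item 3 shows that the threshold is purely computational.

### 2.4 The ultra-sparse case

For fixed $d$, exhaustive search takes polynomial time, so the question concerns the exponent.

An instance of *planted $d$-SUM* consists of $d$ lists of $N/d$ independent uniform elements of a cyclic group, together with the sum $t$ of one uniformly chosen element from each list. The task is to find one element per list with sum $t$. For group sizes between $N^d$ and $2^{\mathrm{polylog}N}$, the best algorithms we know take time $N^{\lceil d/2\rceil-o(1)}$; see Agrawal et al. (2024). The hypothesis that this is optimal is an average-case assumption, unlike Assumption 2.

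**Theorem 4 (Time exponent for fixed $d$).** *Fix $d\ge3$ and $\alpha>0$. Let $d$ divide $N$, let $M=\lceil\alpha\log N\rceil$ and $0<\sigma\le1$, and let $q\ge d/\sigma$ be an integer with $\log q=N^{o(1)}$.*

1. *Suppose an algorithm reads its inputs to $N^{o(1)}$ bits and recovers $S$ in time $T\ge N$ with probability $\delta$. Then planted $d$-SUM over $\mathbb Z_{q^M}$ can be solved with probability $\delta-o(1)$ in time*
$$T\,N^{\frac\alpha2\log(C_0d\log d)+o(1)},$$
*where $C_0$ is an absolute constant.*
2. *If $\sigma=o(1/M)$, then $S$ can be recovered w.p.a.1 in time $N^{\lceil d/2\rceil+o(1)}$.*

Take $\sigma=N^{-2}$ and assume the planted $d$-SUM hypothesis. For large $d$, the optimal exponent is $(\frac12+o(1))d$ when $\alpha=o(d/\log d)$. It remains proportional to $d$ for $\alpha\le(1-\epsilon)d/\log d$. For comparison, (2) places the Lasso threshold at $\alpha=2d$.

## 3 Proofs

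### 3.1 Proof of Theorem 1

Call a lattice *$R$-fine* if it is generated by the columns of a lower triangular matrix with diagonal entries in $(0,(\log R)^{-1/2}]$. The next lemma is a form of the smoothing estimate of Micciancio and Regev (2007). It is proved in the Supplementary Materials.

**Lemma 3.** *Let $R\ge3$, and let $\Lambda\subset\mathbb R^k$ be $R$-fine. For every Gaussian density $f$ with covariance $\succeq\frac12\mathbf I$ and any mean,*

$$\Big|\log\Big(\det\Lambda\sum_{\mathbf u\in\Lambda}f(\mathbf u)\Big)\Big|\le kR^{-8}.$$

**Lifting.** Let $\Delta$ be the largest power of two not exceeding $(\log N)^{-1/2}$. For real $\theta$, let $D_\theta$ be the law on $\Delta(\theta+\mathbb Z)$ with mass function $\Delta\phi(a)/Z(\theta)$, where

$$Z(\theta)=\Delta\sum_{k\in\mathbb Z}\phi(\Delta(\theta+k)).$$

Lemma 3 gives $|\log Z|\le N^{-8}$.

Given $\mathbf U\in\mathbb Z_q^{M\times N'}$ with $N'\le2N$, draw $\boldsymbol\Omega$ with i.i.d. uniform entries in $[0,1)$. The *lift* of $\mathbf U$ is the matrix with conditionally independent entries

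$$A_{\mu j}\sim D_{(U_{\mu j}+\Omega_{\mu j})/q}.$$

**The lattice model.** View $\mathbf B$ as an integer matrix. Put $m=n+M$ and

$$\Lambda=\big\{\big(\mathbf c/\sqrt n,\ \Delta(\mathbf B\mathbf c/q+\mathbf z)\big):\mathbf c\in\mathbb Z^n,\ \mathbf z\in\mathbb Z^M\big\}\subset\mathbb R^m.$$

This lattice is $N$-fine, since $n\ge\log N$. Its determinant is $n^{-n/2}\Delta^M$.

In the *lattice model*, $\mathbf C\in\mathbb Z^{n\times N'}$ has i.i.d. entries with law $\chi$. Given $\mathbf B$ and $\mathbf C$, the entries $A^\circ_{\mu j}\sim D_{(\mathbf B\mathbf C)_{\mu j}/q}$ are independent. Independently of these, draw $\boldsymbol\Omega$ and a matrix $\mathbf E$ with i.i.d. entries of law $\chi$. Set

$$\mathbf F=\Delta(\mathbf E+\boldsymbol\Omega)/q,\qquad \mathbf A=\mathbf A^\circ+\mathbf F.$$

Given $\mathbf B$, the extended columns $\mathbf h_j=(\mathbf C_j/\sqrt n,\mathbf A^\circ_j)$ are i.i.d. points of $\Lambda$. Write $\mathbf h(J)=\sum_{j\in J}\mathbf h_j$.

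**Lemma 4.** *Let $q\ge N^3$.*

1. *The lift of a uniform $\mathbf U$ is close to a standard Gaussian matrix.*
2. *The lift of $\mathbf U=\mathbf B\mathbf C+\mathbf E\bmod q$ is close to the matrix $\mathbf A$ of the lattice model.*
3. *Let Assumption 1.C hold, and let $S$ be a $d$-set independent of the lattice model. Replacing $\mathbf A\mathbf 1_S+\sigma\mathbf g$ by $\mathbf A^\circ\mathbf 1_S+\sigma\mathbf g$ changes its joint law with $(\mathbf A,S)$ by $o(1)$ in total variation.*

*Proof.* If $\mathbf U$ is uniform, the phases $(U_{\mu j}+\Omega_{\mu j})/q$ are i.i.d. uniform in $[0,1)$. Each lifted entry then has density $\phi(a)/Z(a/\Delta)$. There are at most $2N^2$ entries, which gives item 1.

For item 2, condition on $\mathbf B,\mathbf C,\mathbf E,\boldsymbol\Omega$ and subtract $\mathbf F$ from the lift. Entry $(\mu,j)$ lies in $\Delta((\mathbf B\mathbf C)_{\mu j}/q+\mathbb Z)$ and has mass proportional to $\phi(a+F_{\mu j})$. In the lattice model it lies in the same set, with mass proportional to $\phi(a)$. We have

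$$\sqrt{\phi(a+F)\phi(a)}=e^{-F^2/8}\phi(a+F/2).$$

By Lemma 3, the affinity of the two conditional laws is at least $\exp(-\|\mathbf F\|_{\rm F}^2/8-4N^{-6})$. Since $\mathbb E\|\mathbf F\|_{\rm F}^2=O(N^3/q^2)\to0$, item 2 follows.

For item 3, $\mathbb E\|\mathbf F\mathbf 1_S\|\le\sqrt d\,\mathbb E\|\mathbf F\|_{\rm F}=O(N^2/q)=o(\sigma)$. Shifting $\sigma\mathbf g$ by a vector $\mathbf w$ changes its law by at most $\|\mathbf w\|/\sigma$ in total variation. ∎

From now on we condition on $\mathbf B$. All estimates are uniform in $\mathbf B$. Let $P_l$ be the mass function of a sum of $l$ extended columns, with $P_0$ the point mass at zero.

**Lemma 5.** *Uniformly over $1\le l\le d$ and $\mathbf u\in\Lambda$,*

$$P_l(\mathbf u)=(1+o(1))\det\Lambda\;\phi_l(\mathbf u). \tag{4}$$

*The set $\mathcal B=\{\mathbf u\in\Lambda:\|\mathbf u\|^2\le4dm\}$ satisfies $P_d(\mathcal B)\to1$. On this set $P_d\ge e^{-W}$, where*

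$$W=\tfrac M2\log(d\log N)+O(M+n\log(nd))\le(1-\epsilon+o(1))H. \tag{5}$$

*In particular, $|\mathcal B|\le e^W$.*

*Proof.* By Lemma 3, $P_1$ is within a factor $e^{\pm mN^{-8}}$ of $\det\Lambda\,\phi_1$. Sum the identity

$$\phi_l(\mathbf u-\mathbf v)\phi_1(\mathbf v)=\phi_{l+1}(\mathbf u)\,\phi_{l/(l+1)}\big(\mathbf v-\tfrac{\mathbf u}{l+1}\big)$$

over $\mathbf v\in\Lambda$. Lemma 3 applies because $l/(l+1)\ge\frac12$. Induction gives (4) with error factor $e^{\pm2lmN^{-8}}$.

By (4) and Lemma 3,

$$\sum_{\mathbf u\in\Lambda}P_d(\mathbf u)e^{\|\mathbf u\|^2/4d}=(1+o(1))2^{m/2}.$$

Markov's inequality gives $P_d(\mathcal B^c)\le(1+o(1))2^{m/2}e^{-m}\to0$. On $\mathcal B$, (4) gives

$$-\log P_d\le\tfrac n2\log n+M\log(1/\Delta)+\tfrac m2\log(2\pi d)+2m+o(1).$$

This is of the form (5). The inequality in (5) follows from Assumptions 1.A and 1.B, since $M=o(H)$. ∎

The next lemma is the main step.

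**Lemma 6 (Sparse subset sums are hidden).** *Assume the conditions of Theorem 1. Let $\mathbf h'\sim P_d$ be independent of $\mathbf h_1,\dots,\mathbf h_N$. Then $(\mathbf h_1,\dots,\mathbf h_N,\mathbf h(S))$ is close to $(\mathbf h_1,\dots,\mathbf h_N,\mathbf h')$.*

*Proof.* With $\mathbf u$ denoting the last component, the likelihood ratio of the first law to the second is

$$\mathcal L=\binom Nd^{-1}\sum_{|S'|=d}\frac{\mathbb 1\{\mathbf h(S')=\mathbf u\}}{P_d(\mathbf u)}.$$

Work under the first law, and let $\mathcal F$ be generated by $S$ and $(\mathbf h_j)_{j\in S}$. By Jensen's inequality, the affinity satisfies

$$\mathbb E\,\mathcal L^{-1/2}\ge\mathbb E\big[\mathbb E[\mathcal L\mid\mathcal F]^{-1/2}\big].$$

It therefore suffices to prove that $\mathbb E[\mathcal L\mid\mathcal F]\le1+o(1)$ w.p.a.1.

Group the sets $S'$ by $J=S'\cap S$, and write $j=|J|$. The columns outside $S$ are independent of $\mathcal F$, so

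$$\mathbb E[\mathcal L\mid\mathcal F]=\sum_{J\subseteq S}\frac{\binom{N-d}{d-j}}{\binom Nd}\,\frac{P_{d-j}(\mathbf h(S\setminus J))}{P_d(\mathbf h(S))}. \tag{6}$$

The term $J=\emptyset$ is at most one. By Lemma 5, the term $J=S$ is at most $e^{W-H}=o(1)$ w.p.a.1.

For $1\le j\le d-1$, the first ratio in (6) is at most $\binom{N-j}{d-j}/\binom Nd\le L^{-j}$. By (4), the logarithm of the second ratio is

$$\frac m2\log\frac d{d-j}+G_J+o(1),\qquad G_J=\frac{\|\mathbf h(S)\|^2}{2d}-\frac{\|\mathbf h(S\setminus J)\|^2}{2(d-j)}. \tag{7}$$

We first bound $G_J$ for all $J$ at once. Put $\rho=\sqrt{j/d}$, and use the variables $\mathbf h(S\setminus J)/\sqrt{d-j}$ and $\mathbf h(J)/\sqrt j$. In these variables, $2G_J$ is a sum over $m$ coordinates of the quadratic form with matrix

$$\begin{pmatrix}-\rho^2&\rho\sqrt{1-\rho^2}\\ \rho\sqrt{1-\rho^2}&\rho^2\end{pmatrix},$$

whose eigenvalues are $\pm\rho$.

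Let $0<\beta\rho\le\frac12$. Then $(\phi_{d-j}\otimes\phi_j)\,e^{\beta G_J}$ equals $(1-\beta^2\rho^2)^{-m/2}$ times a Gaussian density with covariance $\succeq\frac23\mathbf I$. Applying (4), and Lemma 3 on $\Lambda\times\Lambda$, we obtain

$$\mathbb E\,e^{\beta G_J}=(1+o(1))(1-\beta^2\rho^2)^{-m/2}\le2e^{2m\beta^2\rho^2/3}.$$

The choice $\beta\rho=\min(\sqrt{t/m},\frac12)$ gives

$$\Pr\big[G_J>2\rho(\sqrt{mt}+t)\big]\le2e^{-t}.$$

Take $t=2j\log(ed/j)$. A union bound over $J$ has total failure probability at most $2\sum_{j=1}^d(j/ed)^j$, which tends to zero as $d\to\infty$.

Our conditions give $H=(1+o(1))d\log L$, $m/d=o(\log L)$ and $d\le L$. Consequently

$$\rho\sqrt{mt}=j\sqrt{2(m/d)\log(ed/j)}=o(j\log L),\qquad \rho t=2j\rho\log(e/\rho^2)=O(j).$$

Thus $G_J\le o(j\log L)$ uniformly in $J$, w.p.a.1. On this event we sum (6) over two ranges.

*The range $1\le j\le d/2$.* The first term of (7) is at most $mj/d=o(j\log L)$. These terms of (6) sum to at most $\sum_{j\ge1}(dL^{-1+o(1)})^j$. This is $o(1)$, because $d/L\le N^{-2c}$.

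*The range $d/2<j\le d-1$.* Convexity in $j$ gives

$$\frac m2\log\frac d{d-j}\le\frac j{d-1}\cdot\frac m2\log d\le(1-\epsilon+o(1))\,j\log L.$$

These terms sum to at most $2^dL^{-(\epsilon-o(1))d/2}=o(1)$. ∎

We can now complete the proof of Theorem 1. Given $(\mathbf B,\mathbf U)$ with $N'=N+d$ columns, lift $\mathbf U$ to $[\mathbf A\ \mathbf A']$, where $\mathbf A'$ has $d$ columns. Draw $S$ and $\mathbf g$. According to a fair coin, set

$$\mathbf y=\mathbf A\mathbf 1_S+\sigma\mathbf g\qquad\text{or}\qquad\mathbf y=\mathbf A'\mathbf 1+\sigma\mathbf g.$$

Run the test on $(\mathbf A,\mathbf y)$, and accept if its answer matches the coin.

If $\mathbf U$ is uniform, the two cases are close to $\mathbb P$ and $\mathbb Q$ by Lemma 4. The acceptance probability then differs from $\frac12$ by at least $\delta/2-o(1)$.

If $\mathbf U=\mathbf B\mathbf C+\mathbf E$, Lemma 4 lets us pass to the lattice model and remove $\mathbf F$ from $\mathbf y$. The two cases then arise from the two tuples of Lemma 6 by the same random map. The acceptance probability is therefore $\frac12+o(1)$.

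Finally, we pass from $N'$ columns to one. Place the LWE challenge in a uniformly chosen column. Fill the earlier columns with fresh LWE samples for the same $\mathbf B$, and the later ones uniformly. The differences telescope, so the advantage is divided by $N'\le2N$. ∎

### 3.2 Proof of Theorem 2

Lift a matrix $\mathbf U$ with $N$ columns, draw $S$, and form the input of the algorithm. Accept if it returns $S$. For uniform $\mathbf U$, the acceptance probability is at least $\delta-o(1)$. By Lemma 4 and the final step above, it suffices to show that the acceptance probability is $o(1)$ in the lattice model.

(a) Replace $\mathbf y$ by $\mathbf A^\circ\mathbf 1_S+\sigma\mathbf g$. Condition on all randomness except $S$, including the coins of the algorithm. The output is then a function of $\mathbf h(S)$. Hence at most $|\mathcal B|$ of the sets with $\mathbf h(S)\in\mathcal B$ are recovered. By Lemma 5, the success probability is at most $e^{W-H}+o(1)=o(1)$.

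(b) Take $q=2^b\Delta$. Then $2^b\mathbf A^\circ$ is an integer matrix, and $2^b\mathbf A=2^b\mathbf A^\circ+\mathbf E+\boldsymbol\Omega$. It follows that $\bar{\mathbf A}=\mathbf A^\circ+2^{-b}\mathbf E$.

Append $\mathbf E_j/\sqrt n$ to each $\mathbf h_j$. The observation is now a function of the sum of the extended columns, which lie in the $N$-fine lattice $\Lambda\times n^{-1/2}\mathbb Z^M$. The proof of Lemma 5 applies to this lattice, with

$$W=\tfrac M2\log(nd^2\log N)+O(M+n\log(nd))\le(1-\epsilon+o(1))H.$$

The counting argument of (a) finishes the proof. ∎

### 3.3 Proof of Corollary 1

Take $n=\lfloor N^{\gamma\epsilon}\rfloor$, and let $q$ be the least admissible power of two. Assumption 1 holds, and both $N$ and $q$ are polynomial in $n$. Items 1 and 3 follow from Theorems 1 and 2(a) together with Lemma 2.

For item 4, $n\le d^\epsilon$ implies

$$\tfrac M2\log(nd^2\log N)\le(1-2\epsilon)(1+\epsilon/2)H\le(1-\epsilon)H.$$

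Theorem 2(b) therefore applies, with a modulus polynomial in $n$.

For item 2, use $M'=\lfloor\epsilon M_*/2\rfloor\to\infty$ further rows $(\mathbf a_\mu,y_\mu)$ that the estimator has not seen. Consider the statistic

$$\frac1{M'\sqrt d}\sum_\mu y_\mu\langle\mathbf a_\mu,\hat{\mathbf x}\rangle.$$

Its conditional mean is $\langle\hat{\mathbf x},\mathbf x^0\rangle/\sqrt d$ under $\mathbb P$ and zero under $\mathbb Q$. Its conditional variance is $O(1/M')$. Thresholding at $\epsilon/2$ contradicts item 1, applied with $\epsilon/2$ in place of $\epsilon$. ∎

### 3.4 Proof of Theorem 3

Put $V=d+\sigma^2$ and $\ell=\log(N/K)\ge c\log N$.

*Item 1.* We may assume $i\notin S$, which holds w.p.a.1. Given $\mathbf x^0$ and $\mathbf y$, the score $\mathbf A_j^{\mathsf T}\mathbf y/\|\mathbf y\|$ is Gaussian with variance at most one. Its mean is

$$\frac{x^0_j\|\mathbf y\|}{V+\tau^2}=(1+o(1))\,x^0_j\sqrt{\frac M{V+\tau^2}}\qquad\text{w.p.a.1}.$$

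For $j=i$, the right side increases with $\tau$. Since $\tau_C^2=o(d)$, it is at least $(1+\epsilon-o(1))\sqrt{2\ell}$. All other means are $O(1)$, because $M=O(d)$.

The score of $i$ thus exceeds $(1+\epsilon/2)\sqrt{2\ell}$ w.p.a.1. The expected number of other absolute scores above this level is at most $2Ne^{-(1+\epsilon)\ell}=o(K)$. Markov's inequality proves item 1.

*Item 2.* First consider the model $\mathbf y=\tau\mathbf A_i+\sqrt V\mathbf g$. Compare it with the law under which $\mathbf y\sim\mathcal N(0,(V+\tau^2)\mathbf I)$ is independent of $(\mathbf A,i)$. The log-likelihood ratio is

$$\frac M2\log\Big(1+\frac{\tau^2}V\Big)+\frac{\|\mathbf y\|^2}{2(V+\tau^2)}-\frac{\|\mathbf g\|^2}2.$$

Its mean is at most $(1-\epsilon)^2\ell$, and its variance is $M\tau^2/(V+\tau^2)\le2\ell$. It is therefore at most $(1-\epsilon)\ell$ w.p.a.1.

Under the independent law, any list contains $i$ with probability at most $K/N=e^{-\ell}$. By a change of measure, every algorithm succeeds in the Gaussian noise model with probability at most $e^{-\epsilon\ell}+o(1)=o(1)$.

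Now take $(\mathbf A,\mathbf y_0)$ from $\mathbb P$ or $\mathbb Q$. Draw $i$, run the algorithm on $(\mathbf A,\mathbf y_0+\tau\mathbf A_i)$, and accept if its list contains $i$. Under $\mathbb P$ this is the model of the theorem. Under $\mathbb Q$ it is the Gaussian noise model. Success with probability bounded away from zero would contradict item 1 of Corollary 1.

*Item 3.* There are at most $N^{d+1}$ possible signals, and they are at mutual distance at least one. Lemma 1 applies. ∎

### 3.5 Proof of Theorem 4

*Item 1.* In this proof take $\Delta=(\log d)^{-1/2}$ and $\eta=d^{-8}$. Define $D_\theta$ and $Z$ with this value of $\Delta$. Then $|\log Z|\le\eta$ by Lemma 3, and $\int_0^1Z=1$.

The map $\psi(u)=(u/q^\mu\bmod1)_{\mu=1}^M$ is a homomorphism from $\mathbb Z_{q^M}$ to the torus. If $u$ is uniform and $\mathbf f$ is uniform in $[0,1/q)^M$, then $\psi(u)+\mathbf f$ is uniform on the torus. Indeed, the $\mu$th base-$q$ digit of $u$, together with $f_\mu$, makes coordinate $\mu$ uniform given the lower digits and the earlier coordinates.

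One *trial* has four steps.

1. For each list, add one fresh uniform group element to all its entries. Update the target accordingly, and call it $t'$.
2. For each shifted entry $u_j$, put $\boldsymbol\theta_j=\psi(u_j)+\mathbf f_j$ with a fresh $\mathbf f_j$. Retain $j$ with probability $e^{-M\eta}\prod_\mu Z(\theta_{\mu j})$. If it is retained, draw $A_{\mu j}\sim D_{\theta_{\mu j}}$. Otherwise draw a fresh Gaussian column.
3. Draw $\mathbf v\in\Delta(\psi(t')+\mathbb Z^M)$ with mass proportional to $\phi_d$. Put $\mathbf y=\mathbf v+\sqrt2\sigma\mathbf g$.
4. Permute the columns uniformly, run the algorithm, and check its output against the $d$-SUM instance.

Let $I$ denote the instance together with its planted set $S$. Let $\mathcal R$ be the event that all of $S$ is retained. Step 1 makes the planted entries independent and uniform even given $I$. Hence $\Pr[\mathcal R\mid I]=e^{-dM\eta}$, and conditioning on $\mathcal R$ does not change the law of $I$.

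For a uniform entry, the joint density of retention and of the column value $\mathbf a$ is $e^{-M\eta}\phi(\mathbf a)$. Given $\mathcal R$ and $S$, the matrix $\mathbf A$ is therefore exactly standard Gaussian.

Define an *ideal trial* by conditioning on $\mathcal R$ and using $\mathbf y=\mathbf A\mathbf 1_S+\sigma\mathbf g$ in step 3. Let $\pi(I)$ be the probability, given $I$, that this trial returns $S$ and that $\|\mathbf A\mathbf 1_S\|^2\le2dM$. Then $\mathbb E\,\pi(I)\ge\delta-o(1)$.

We compare an actual trial with the ideal one. On $\mathcal R$, put

$$\mathbf w=\Delta\sum_{j\in S}\mathbf f_j,\qquad\mathbf v^*=\mathbf A\mathbf 1_S-\mathbf w.$$

The point $\mathbf v^*$ belongs to the coset in step 3, and $\|\mathbf w\|\le\sigma\sqrt M$. If $\|\mathbf A\mathbf 1_S\|^2\le2dM$, then $\|\mathbf v^*\|^2\le4dM$. By Lemma 3, step 3 then selects $\mathbf v^*$ with probability at least

$$e^{-M\eta}(2\pi d\log d)^{-M/2}e^{-2M}.$$

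Moreover, for every $\mathbf y$,

$$\frac{\phi_{\sigma^2}(\mathbf y-\mathbf v^*-\mathbf w)}{\phi_{2\sigma^2}(\mathbf y-\mathbf v^*)}\le2^{M/2}e^{\|\mathbf w\|^2/2\sigma^2}\le(2e)^{M/2}.$$

Given $I$, an actual trial thus succeeds with probability at least $\pi(I)/\Gamma$, where $\Gamma=(C_0d\log d)^{M/2}$.

Run $\lceil\Gamma\log N\rceil$ independent trials. The conditional success probability is at least

$$1-e^{-\pi(I)\log N}\ge(1-1/N)\,\pi(I).$$

Each trial takes time $TN^{o(1)}$. Averaging over $I$ proves item 1.

*Item 2.* We use a meet-in-the-middle search. Take a uniformly shifted cubic grid of side $w=e^{-d/\alpha}$. Sort by grid cell the points $\mathbf A\mathbf 1_J$ with $|J|=\lceil d/2\rceil$ and the points $\mathbf y-\mathbf A\mathbf 1_{J'}$ with $|J'|=\lfloor d/2\rfloor$. Output $J\cup J'$ for a pair that shares a cell.

A fixed split of $S$ is separated by the grid with probability at most $M\sigma/w=o(1)$. If $\mathbf 1_J+\mathbf 1_{J'}\ne\mathbf 1_S$, the two points differ by i.i.d. Gaussian coordinates of variance at least one. They share a cell with probability at most $(2w/\sqrt{2\pi})^M=o(N^{-d})$. A union bound over at most $N^d$ pairs finishes the proof. ∎

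## 4 Conclusion

We showed that sparse regression with a standard Gaussian matrix is hard on average in a region where the signal is identifiable, unless worst-case lattice problems are easy for quantum computers. For $d\le N^{1/2-c}$ the measurements in this region are pseudorandom, which also fixes the sharp threshold for locating a large entry. Part of the sample cost of Lasso that persists at low noise is thus shared by every efficient method.

Two questions remain open. The first is the range between $M_*$ and $2d\log(N/d)$. Our reduction makes a Gaussian matrix about as informative as a matrix of small integers. For binary pooling designs, $2d\log(N/d)/\log d$ is the information-theoretic threshold (Gebhard et al., 2022), so going further appears to require a different idea. The second is average-case hardness for continuously distributed amplitudes, since our argument uses the closure of a lattice under integer combinations.

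# Supplementary Materials

## A Proof of auxiliary lemmas

### A.1 Proof of Lemma 1

The residual of $\mathbf x^0$ has norm at most $r=\sigma\sqrt M\log N$ w.p.a.1. The residual of any other candidate has i.i.d. Gaussian coordinates of variance at least one, so its density is at most $(2\pi)^{-M/2}$.

A ball of radius $r$ has volume at most $(2\pi e/M)^{M/2}r^M$. A given wrong candidate therefore has residual norm at most $r$ with probability at most $(\sqrt e\,\sigma\log N)^M$. A union bound over $\mathcal X$ proves the lemma. ∎

### A.2 Proof of Lemma 3

Let $0<s\le(\log R)^{-1/2}$. For every real $t$, Poisson summation gives

$$\Big|s\sum_{z\in\mathbb Z}\phi_{1/2}(t+sz)-1\Big|\le2\sum_{l\ge1}e^{-\pi^2l^2/s^2}\le\tfrac12R^{-8}.$$

The logarithm of the normalized sum thus has absolute value at most $R^{-8}$.

Suppose first that $f$ has covariance $\frac12\mathbf I$. Write lattice points in the triangular basis, with integer coefficients $z_1,\dots,z_k$. The coefficient $z_k$ enters only the last coordinate. Summing over $z_k$, then $z_{k-1}$, and so on, applies the one-dimensional estimate $k$ times.

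A Gaussian density with covariance $\succeq\frac12\mathbf I$ is a mixture of translates of $\phi_{1/2}$. The same upper and lower bounds therefore hold for it. ∎
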